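# On the Convergence Rate of Federated SGD with Minimum Client Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Deployed federated learning (FL) systems make each client wait $R$ rounds after it participates. As $R$ grows, client sampling changes from independent to cyclic. How the convergence rate depends on $R$ has remained open. We determine the worst-case rate of federated SGD with a tuned constant step size on smooth nonconvex objectives, up to at most one logarithmic factor. The result holds for $N$ equally available clients, every cohort size $B$, every feasible $R$ and every horizon $T>R$. Separation scales the sampling variance by $(1-RB/N)(1-(R+1)B/N)$, but it also lets the model memorize the current client order. The best separation can therefore lie strictly between the two extremes and beat both by a factor $N^{1/3}$. For unequal availabilities, we give a FedAvg bound with no mixing time and a sharp bias term, and we prove that the participation bias is monotone in $R$.

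## 1 Introduction

In cross-device FL, a server trains a model by contacting a small cohort of clients in each round. The standard algorithm is Federated Averaging (FedAvg), whose one-step version is federated SGD [1]. Production systems also impose a *minimum separation*: a client that has just participated is ineligible for the next $R$ rounds [2]. The rule was introduced for differential privacy [3], and $R$ is chosen by the system designer.

Sun et al. [4] modeled this rule as a Markov chain on the last $R$ cohorts. For smooth nonconvex objectives with bounded gradients, they bounded the mean squared gradient norm of FedAvg by
$$\tilde O(\tau_{\rm mix}/\sqrt T)+O(1/T)+O(\|\pi_R-\mathbf 1/N\|_1^2).$$
Here $\tau_{\rm mix}$ is the mixing time of the chain and $\pi_R$ is the vector of stationary participation frequencies. Their experiments suggest that a larger $R$ gives faster convergence, and they leave the explicit relation between the rate and $R$ as an open problem [4, Appendix H]. They also observe numerically that $\pi_R$ moves steadily toward uniform as $R$ grows. Their theorem on this point needs nearly equal availabilities and does not give monotonicity.

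In this work, we find the dependence on $R$, with matching upper and lower bounds for federated SGD under equal availability. Two effects compete. A blocked client cannot be oversampled, so most of the sampling noise cancels over time. However, a large $R$ makes the order of the clients change slowly, and a nonconvex model can become correlated with that order. The first effect determines the leading term as $T\to\infty$. The second makes the rate at a fixed horizon non-monotone in $R$.

Our upper bounds allow any number of local steps. One of them extends to arbitrary availabilities, at the price of a bias term that we show is sharp. We also give an exact formula for $\pi_R$, which proves the monotonicity observed in [4].

## 2 Related Work

### 2.1 Client Participation in FL

The closest work is [4], whose participation model and heterogeneity assumption we use. Cyclic participation with fixed groups is analyzed by Cho et al. [5] for Polyak–Łojasiewicz objectives. Wang and Ji [6] and Crawshaw and Liu [7] treat general and periodic patterns with amplified updates. Markovian availability is studied in [8] and age-based selection in [9]. None of these works gives the rate as a function of $R$ or a lower bound at intermediate $R$.

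### 2.2 Shuffling-based Methods

For $B=1$, the largest separation gives single-shuffle SGD. In the notation of Section 4, Koloskova et al. [10] bound its nonconvex error by $O(L\Delta/T+(L\Delta N\zeta/T)^{2/3})$. For random reshuffling, Mishchenko et al. [11] obtain $O(L\Delta N/T+(L\Delta\sqrt N\zeta/T)^{2/3})$. Lower bounds for shuffling on convex problems appear in [12, 13], and Liu [14] shows that reshuffling dominates SGD in the smooth convex case. Hu et al. [15] compare samplers through their asymptotic covariance. Minimum separation has no epochs in which each client appears once, so the epoch-based analyses do not apply.

We use three known ideas. We treat consecutive rounds as one inexact gradient step, as in [5, 11], with the block length $\Theta(1/\eta L)$ of [10]. We split the noise into a martingale and a telescoping term, which is the Poisson equation method [16]. Our hard instance stores a sample in the iterate and uses coordinates indexed by subsets, as do the generalization lower bounds of [17, 18].

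## 3 Problem Formulation

**System Model and Objective.** There are $N\ge2$ clients with losses $f_i$ on a Euclidean space, and $F=\frac1N\sum_i f_i$. In round $t\ge0$, a cohort $S_t$ of $B$ clients participates.

**Participation with Minimum Separation.** Fix an integer $R\ge0$ with $(R+1)B\le N$. The pool of eligible clients is
$$A_t=[N]\setminus(S_{t-1}\cup\dots\cup S_{t-R}),\qquad |A_t|=k:=N-RB .$$
Except in Section 4.4, $S_t$ is a uniform $B$-subset of $A_t$, and $S_{-R},\dots,S_{-1}$ are uniformly random disjoint cohorts. By symmetry, starting with no client blocked gives the same law for $(S_t)_{t\ge0}$.

**Client Local Update.** Each client in $S_t$ starts from $x_t$ and takes $I$ gradient steps of size $\eta/I$. The server averages the results to obtain $x_{t+1}$. For $I=1$ this is federated SGD:
$$x_{t+1}=x_t-\frac\eta B\sum_{i\in S_t}\nabla f_i(x_t).$$
For a horizon $T\ge R+1$, we measure
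$$\mathrm{Err}=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x_t)\|^2 .$$

**Special Cases.** When $R=0$, the cohorts are independent. When $(R+1)B=N$, a random partition of the clients is traversed in a fixed cycle.

## 4 Convergence Analysis

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to absolute constants. All proofs are in Appendices A–D.

### 4.1 Assumptions

**Assumption 1 (Smoothness and Initial Gap).** Each $\nabla f_i$ is $L$-Lipschitz, and the deterministic starting point satisfies $F(x_0)-\inf F\le\Delta$.

**Assumption 2 (Data Heterogeneity).** For all $i$ and $x$, $\|\nabla f_i(x)-\nabla F(x)\|\le\zeta$.

The rates are expressed through
$$D=\frac{L\Delta}{T},\qquad \theta=\frac{RB}{N},\qquad \lambda=\frac{k(k-B)}{N^2},\qquad w=\min\Big\{\frac R\lambda,\,T\Big\},\qquad \tau=\theta\sqrt{Rw}.$$
We set $w=\tau=0$ if $R=0$, and $w=T$ if $R\ge1$ and $\lambda=0$. Thus $\theta$ is the fraction of blocked clients, and $w$ is the time over which the client order persists. Note that $R\le w$ and $\theta R\le\tau\le w$.

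### 4.2 Convergence with Minimum Separation

**Theorem 1 (Upper Bounds).** There is an absolute constant $c>0$ such that, under Assumptions 1 and 2, the following hold whenever $0<\alpha:=\eta L\le c$.

(a) For every $I\ge1$,
$$\mathrm{Err}\lesssim\frac D\alpha+\frac{\alpha\lambda\zeta^2}{B}+\theta^2\zeta^2\min\{1,\alpha^2R^2\}+\mathbf 1_{\{I>1\}}\alpha^2\zeta^2 .$$

(b) If also $\alpha\tau\le c$, the third term can be replaced by $\alpha^2\theta^2R\zeta^2/B$.

**Convergence Dependence on $\lambda$.** The second term is the noise term of SGD with variance $\lambda\zeta^2/B$. The speedup in $B$ is retained and no mixing time multiplies it. When $B\ll k$, blocking 90% of the clients reduces this term by a factor of about 100.

**Convergence Dependence on $\tau$.** Part (a) allows the order of the blocked clients to be as unfavorable as possible for the current model. Part (b) says that, for step sizes below $c/L\tau$, the order behaves as if it were independent of the model. For $\alpha R\le1$, this gains a factor $RB$ in the third term.

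### 4.3 A Matching Lower Bound

Let $I=1$. Let $\mathcal E(\eta)$ be the supremum of $\mathrm{Err}$ over all instances, of any finite dimension, that satisfy Assumptions 1 and 2. Put $\mathcal E^*_R=\inf_{\eta\ge0}\mathcal E(\eta)$.

**Theorem 2 (Worst-Case Rate).** Let $\Lambda=\log(2BT)$ and
$$\Phi=D+\zeta\sqrt{\frac{\lambda D}{B}}+\min\left\{\theta^2\zeta^2,\ (\theta R\zeta D)^{2/3},\ \tau D+\Big(\theta\sqrt{R/B}\,\zeta D\Big)^{2/3}\right\}.$$
Then, reading $\tau/w$ as $0$ when $R=0$,
$$\frac{\min\{L\Delta,\Phi\}}{1+\Lambda\tau/w}\ \lesssim\ \mathcal E^*_R\ \lesssim\ \min\{L\Delta,\Phi\}.$$

The two sides differ by a factor $O(\Lambda)$ at most. They agree up to constants whenever $\theta\sqrt{R/w}\le1/\Lambda$.

**Is a Larger Separation Always Better?** The $T^{-1/2}$ term of $\Phi$ decreases strictly in $R$. The suggestion of [4] is therefore correct for the leading term as $T\to\infty$. At a fixed horizon it can fail by a polynomial factor.

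**Corollary 1.** Let $N\ge4$, $B=L=\Delta=\zeta=1$ and $N^2\le T\le N^8$. Then
$$\mathcal E_0^*\asymp T^{-1/2},\qquad \mathcal E^*_{N-1}\asymp N^{2/3}T^{-2/3},\qquad \min_R\mathcal E_R^*\asymp N^{1/3}T^{-2/3}.$$
The last rate is attained with a pool of size $N-R\asymp N^{4/3}T^{-1/6}$.

At $T=N^4$, independent and cyclic participation both give $N^{-2}$, while a pool of size $N^{2/3}$ gives $N^{-7/3}$. Throughout this range of $T$, a tuned waiting time attains the random reshuffling guarantee of [11] without any epochs.

### 4.4 Convergence with Unequal Availability

Following [4], now let $S_t\subseteq A_t$ be drawn with probability proportional to $\sum_{i\in S_t}p_i$, for arbitrary weights $p_i>0$. Define
$$b_R=\frac1B\Big(1-\frac{(R+1)B}{N}\Big).$$
Let $q_i(n)$ be the probability that $i$ belongs to a random $n$-subset of $[N]$ drawn with probability proportional to the product of its weights.

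**Theorem 3 (Unequal Availability).**

(a) For any weights and any disjoint initial cohorts, Theorem 1(a) holds with the additional term $b_R^2\zeta^2$. The weights may depend on the round and on the past cohorts.

(b) For fixed weights and $n=R+1<N$, the chain has a stationary law whose frequencies $\pi_R(i)=\mathbb P(i\in S_t)/B$ satisfy
$$\pi_R(i)-\frac1N=\frac{N-nB}{B(N-n)}\Big(\frac{q_i(n)}n-\frac1N\Big).$$
For $n=N$ the frequencies are uniform. The distance $\|\pi_R-\mathbf 1/N\|_1$ is nonincreasing in $R$, and its supremum over the weights is $2b_R$.

(c) The term $b_R^2\zeta^2$ in (a) cannot be improved by more than a constant factor.

The stationary law is unique when $B$ divides $N$ and $R\le N/B-2$ [4, Lemma 1].

## 5 Concluding Remarks

Minimum separation reduces the sampling variance and lengthens the memory of the sampler. Theorem 2 quantifies both effects for every $R$. Its lower bound concerns one local step, a constant step size and the average gradient norm. The hard instance depends on the step size and can have dimension exponential in $N$. Under unequal availability, we prove sharpness only for the bias term. Natural next questions are the rate in low dimension, the effect of step-size schedules, and the remaining logarithm.

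## Appendix A: Useful Identities and Inequalities

Let $\mathcal F_t=\sigma(S_s:s<t)$ for $t\ge0$, and let $\mathcal F_t$ be trivial for $t<0$. Write $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$, $\rho=k/N$ and $m=N/B$. If $R\ge1$ then $B/N\le\theta$, so
$$R\ge1\ \text{ and }\ \theta\le\tfrac14\quad\Longrightarrow\quad\lambda\ge\tfrac38.\tag{1}$$

For $a\in\mathbb R^N$, define $H(x)a=\sum_ia(i)(\nabla f_i(x)-\nabla F(x))$. If the entries of $a$ sum to zero, then
$$\|H(x)a\|\le\zeta\|a\|_1,\qquad\|(H(x)-H(x'))a\|\le L\|a\|_1\|x-x'\|.\tag{2}$$

Suppose a random vector $Y$ is supported on a fixed set of $n\ge2$ coordinates, is exchangeable on them, and sums to zero. Then $\mathbb E[YY^\top]$ equals $\mathbb E\|Y\|^2/(n-1)$ times the projection onto zero-sum vectors on that set. Hence, for fixed $x$,
$$\mathbb E\|H(x)Y\|^2\le2\zeta^2\,\mathbb E\|Y\|^2.\tag{3}$$
This also holds for $n=1$, since then $Y=0$.

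Define the timer $c_t(i)=R+1-s$ if $i\in S_{t-s}$ with $1\le s\le R$, and $c_t(i)=0$ if $i\in A_t$. Put
$$z_t=\frac{\mathbf 1_{S_t}}B-\frac{\mathbf 1}N,\qquad e_t=\frac{\mathbf 1_{S_t}}B-\frac{\mathbf 1_{A_t}}k,\qquad v_t=\frac{c_t}N .$$
The gradient noise in round $t$ is $H(x_t)z_t$. Under uniform selection, $\mathbb E[e_t\mid\mathcal F_t]=0$, and (3) applies to $e_t$ conditionally on $\mathcal F_t$.

**Lemma A.1 (Timer Identity).** On every sample path,
$$z_t=\rho e_t+v_{t+1}-v_t,\qquad z_t=e_t-\frac Bk\sum_{s=1}^Rz_{t-s}.\tag{4}$$
Moreover, $\rho^2\|e_t\|^2=\lambda/B$ and $\rho\|e_t\|_1\le2\sqrt\lambda$. The vector $v_t$ is nonnegative, has a constant sum, and satisfies
$$\|v_t\|_1\le\theta R,\qquad\|v_t\|^2\le\theta^2R/B,\qquad\|v_{t+j}-v_t\|_1\le2\theta\min\{j,R\}.$$

*Proof.* We have $c_{t+1}-c_t=R\mathbf 1_{S_t}-(\mathbf 1-\mathbf 1_{A_t})$, a vector of $\ell_1$ norm $2RB$. Substituting $\mathbf 1_{A_t}=(k/B)\mathbf 1_{S_t}-ke_t$ gives the first identity. The second follows from $\mathbf 1_{A_t}=\mathbf 1-\sum_{s=1}^R\mathbf 1_{S_{t-s}}$. Directly, $\|e_t\|^2=1/B-1/k$ and $\|e_t\|_1=2(k-B)/k$. The bounds on $v_t$ hold because each timer value $1,\dots,R$ is held by exactly $B$ clients. ∎

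## Appendix B: Proofs for the Upper Bounds

Take $\alpha\le1/40$ and $\ell=\lfloor1/(40\alpha)\rfloor$, so that $1/80\le\alpha\ell\le1/40$. Run the method for $n=\lceil T/\ell\rceil$ blocks of $\ell$ rounds. Write $x^b=x_{b\ell}$ and $\iota=\mathbf 1_{\{I>1\}}$, and define
$$G_b=\|\nabla F(x^b)\|_{\mathbb E},\qquad X_b=\max_{0\le j\le\ell}\|x_{b\ell+j}-x^b\|_{\mathbb E},$$
$$Q_b=\frac1\ell\max_{1\le j\le\ell}\Big\|H(x^b)\sum_{t=b\ell}^{b\ell+j-1}z_t\Big\|_{\mathbb E}+2\iota\alpha\zeta .$$
A bar denotes the root mean square over $0\le b<n$.

### B.1 Intermediate Results

**Lemma B.1 (Descent over Blocks).** For any participation process,
$$X_b\le2\eta\ell(G_b+Q_b),\qquad\bar G^2\le4D/\alpha+6\bar Q^2,\qquad\mathrm{Err}\lesssim D/\alpha+\bar Q^2 .$$

In the next two lemmas, $R\ge1$, $t\ge0$, $1\le j\le\ell$, $U=v_{t+j}-v_t$ and $M_s=\mathbb E[U\mid\mathcal F_s]$. By symmetry, $M_s=0$ for $s<0$.

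**Lemma B.2 (Variance at an Earlier Point).** If $s<s'$ and $x$ is $\mathcal F_s$-measurable, then
$$\mathbb E\|H(x)(M_{s'}-M_s)\|^2\le2\zeta^2\,\mathbb E\|M_{s'}-M_s\|^2 .$$

**Lemma B.3 (Loss of Memory).** Suppose $\lambda>0$, and suppose that $\theta\le1/2$ or $\ell\ge R$. Let $\Gamma=\theta\min\{\ell,R\}$. For every integer $h\ge1$ and every $s\le t-5hR/\lambda$,
$$\|M_s\|_1\le4\Gamma\,2^{-h}.$$

### B.2 Proof of Theorem 1

By (3) and the orthogonality of martingale increments, a sum of at most $\ell$ terms $\rho H(x^b)e_t$ with $t\ge b\ell$ has second moment at most $2\ell\lambda\zeta^2/B$. So (4) gives
$$Q_b\le\zeta\sqrt{\frac{2\lambda}{\ell B}}+2\iota\alpha\zeta+V_b,\qquad V_b:=\frac1\ell\max_{1\le j\le\ell}\|H(x^b)(v_{b\ell+j}-v_{b\ell})\|_{\mathbb E}.\tag{5}$$
By (2) and Lemma A.1, $V_b\le2\theta\zeta\min\{1,R/\ell\}$. Lemma B.1 now proves (a).

For (b), we may assume $R\ge1$. If $\theta>1/2$, then $\alpha R\le2\alpha\tau\le2c$, so $\ell\ge R$ for small $c$.

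Fix $b<n$ and $j$, and let $U=v_{b\ell+j}-v_{b\ell}$ and $\nu=\lceil5w/\ell\rceil$. Put $U_0=U$ and $U_h=M_{(b-h\nu)\ell}$ for $h\ge1$. For negative $b'$, set $x^{b'}=x_0$ and $X_{b'}=0$. We have
$$\|U_h\|_1\le4\Gamma\,2^{-h}\qquad(h\ge0).$$
For $h=0$ this is Lemma A.1. For $h\ge1$ and $w=R/\lambda$, it is Lemma B.3. For $h\ge1$ and $w=T$, the index $(b-h\nu)\ell$ is negative and $U_h=0$.

Since $U_h$ vanishes for large $h$,
$$H(x^b)U=\sum_{h\ge1}H(x^{b-h\nu})(U_{h-1}-U_h)+\sum_{h\ge1}\big(H(x^b)-H(x^{b-h\nu})\big)(U_{h-1}-U_h).$$
In the first sum, term $h$ has mean zero given $\mathcal F_{(b-h\nu)\ell}$, and all later terms are measurable with respect to that field. The terms are therefore orthogonal. By Lemma B.2, the second moment of the sum is at most $2\zeta^2\mathbb E\|U\|^2\le4\zeta^2\theta^2R/B$.

By (2), the $\|\cdot\|_{\mathbb E}$ norm of the second sum is at most
$$12\Gamma L\sum_{h\ge1}2^{-h}\sum_{i=1}^{h\nu}X_{b-i}.$$
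This bound does not depend on $j$. By Minkowski's inequality, its root mean square over $b$ is at most $24\Gamma L\nu\bar X$. Lemma B.1 then gives
$$\bar V\le\frac{2\theta\zeta\sqrt{R/B}}\ell+48\,\alpha\Gamma\nu\,(\bar G+\bar Q).\tag{6}$$

It remains to see that the last coefficient is small. We have
$$\alpha\Gamma\nu\le\alpha\tau+5\alpha\theta w\min\{1,R/\ell\}.$$
If $\theta\le1/4$, then (1) gives $w\le4R$, so $\alpha\theta w\le2\alpha\tau$. If $\theta>1/4$, then $\alpha\theta wR/\ell\le80\alpha^2\theta Rw\le320(\alpha\tau)^2$. Hence $48\alpha\Gamma\nu\le1/10$ for small $c$.

Insert (6) and $\bar G\le2\sqrt{D/\alpha}+\sqrt6\,\bar Q$ into (5), and move the $\bar Q$ terms to the left. This yields
$$\bar Q^2\lesssim\frac D\alpha+\frac{\alpha\lambda\zeta^2}B+\frac{\alpha^2\theta^2R\zeta^2}B+\iota\alpha^2\zeta^2 .$$
Lemma B.1 completes the proof. ∎

### B.3 Proofs of the Intermediate Lemmas

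*Proof of Lemma B.1.* Write the local update of client $i$ as $x\mapsto x-\eta g_i(x)$, so that $g_i(x)$ is the average gradient along the local path. Along that path, gradient norms and distances between two runs grow by a factor at most $(1+\alpha/I)^I\le2$. Hence $g_i$ is $2L$-Lipschitz, and
$$\|g_i(x)-\nabla f_i(x)\|\le2\iota\alpha(\|\nabla F(x)\|+\zeta).$$
Replacing each $g_i(x_t)$ in the block by $\nabla f_i(x^b)$ gives, for $j\le\ell$,
$$\|x_{b\ell+j}-x^b+\eta j\nabla F(x^b)\|_{\mathbb E}\le\eta\ell(Q_b+G_b/20)+X_b/20 .$$
It follows that $X_b\le\eta\ell(21G_b+20Q_b)/19$, which is the first claim. It also follows that $x^{b+1}=x^b-\eta\ell(\nabla F(x^b)+r_b)$, where
$$\|r_b\|_{\mathbb E}^2\le\big((20Q_b+2G_b)/19\big)^2\le3Q_b^2+G_b^2/2 .$$
Since $\eta\ell\le1/L$, smoothness gives
$$F(x^{b+1})\le F(x^b)-\frac{\eta\ell}2\big(\|\nabla F(x^b)\|^2-\|r_b\|^2\big).$$
Summing over $b$ and using $n\ell\ge T$ proves the second claim.

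Within block $b$, $\|\nabla F(x_t)\|_{\mathbb E}\le G_b+LX_b\le2(G_b+Q_b)$. Each block has weight at most $\min\{\ell,T\}/T\le2/n$ in $\mathrm{Err}$. This proves the third claim. ∎

*Proof of Lemma B.2.* By (4), $U$ is a linear combination, with deterministic scalar coefficients, of $z_{-R},\dots,z_{-1}$ and $e_0,e_1,\dots$. So for $u\ge0$, the increment $M_{u+1}-M_u$ is a deterministic multiple of $e_u$, and (3) applies conditionally on $\mathcal F_u$. The increment $M_0-M_{-1}$ is exchangeable and sums to zero. It occurs only if $s<0$, in which case $x$ is deterministic and (3) applies again. Summing over these orthogonal increments proves the lemma. ∎

*Proof of Lemma B.3.* With respect to $(\mathcal F_t)$, each timer is a Markov chain on $\{0,\dots,R\}$. Its kernel $P$ lowers a positive value by one. From $0$ it moves to $R$ with probability $\kappa=B/k$ and otherwise stays. Its stationary law $\mu$ puts mass $\rho$ on $0$ and $B/N$ on every other value. At every time, $\mu$ is also the empirical distribution of the $N$ timers.

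Let $\psi$ have $\mu$-mean zero, let $\|\cdot\|_\mu$ be the $L^2(\mu)$ norm, and put $a_u=(P^u\psi)(0)$. Only the move from $0$ is random, and $a_{u+1}-a_u=\kappa((P^u\psi)(R)-a_u)$. Therefore
$$\|P^u\psi\|_\mu^2-\|P^{u+1}\psi\|_\mu^2=\rho\kappa(1-\kappa)\big((P^u\psi)(R)-a_u\big)^2=\lambda m\,(a_{u+1}-a_u)^2 .$$
The function $P^R\psi$ has mean zero and takes the value $a_{R-i}$ at $i$. So
$$\|P^R\psi\|_\mu^2\le\sum_{i=1}^R\mu(i)(a_{R-i}-a_R)^2\le\theta R\sum_{u=0}^{R-1}(a_{u+1}-a_u)^2=\frac{\theta^2}\lambda\big(\|\psi\|_\mu^2-\|P^R\psi\|_\mu^2\big).$$
Thus $\|P^R\psi\|_\mu^2\le\|\psi\|_\mu^2/(1+\lambda)$. Every $R\lceil3/\lambda\rceil$ steps therefore at least halve the norm of a mean-zero function.

Now take $\psi=P^j\mathrm{id}-\mathrm{id}$. For $0\le s\le t$, we have $M_s(i)=(P^{t-s}\psi)(c_s(i))/N$, and hence $\|M_s\|_1=\|P^{t-s}\psi\|_{L^1(\mu)}$. In particular, $\|\psi\|_{L^1(\mu)}\le2\Gamma$ by Lemma A.1.

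We claim that $\|P^R\psi\|_\infty\le4\Gamma$. A given positive value after $R$ steps requires a jump from $0$ at one specified step. So $P^R(i,i')\le\kappa=\mu(i')/\rho$ for $i'\ge1$, and trivially $P^R(i,0)\le\mu(0)/\rho$. This proves the claim when $\theta\le1/2$. Otherwise $\Gamma=\theta R\ge R/2$, and the claim follows from $\|\psi\|_\infty\le R$.

Since $5hR/\lambda\ge R+hR\lceil3/\lambda\rceil$, the lemma follows. ∎

## Appendix C: Proofs for the Worst-Case Rate

Let $K=L/C_0$, where $C_0\ge2$ is an absolute constant fixed in the proof of Lemma C.3. In all lower bounds, $\alpha$ denotes $\eta K$.

### C.1 Intermediate Results

**Lemma C.1 (Optimization Error).** For all $\eta>0$, $\mathcal E(\eta)\gtrsim\min\{L\Delta,D/\alpha\}$. If $\eta=0$ or $\eta\ge2/L$, then $\mathcal E(\eta)\ge2L\Delta$.

**Lemma C.2 (Sampling Error).** If $8/T\le\alpha\le1$, then
$$\mathcal E(\eta)\gtrsim\big(\alpha\lambda+\min\{\alpha^2R,\alpha\}\big)\zeta^2/B .$$

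**Lemma C.3 (Memorization Error).** There is an absolute constant $C_1$ with the following property. If $R\ge1$, $8/T\le\alpha\le1$ and $\alpha w\ge C_1\Lambda$, then
$$\mathcal E(\eta)\gtrsim\min\{\gamma^2\zeta^2,\ \gamma wD\},\qquad\gamma:=\theta\min\{1,\alpha R\}.$$

### C.2 Proof of Theorem 2

*Upper bound.* The choice $\eta=0$ gives $\|\nabla F(x_0)\|^2\le2L\Delta$. Let $\alpha_0=\min\{c,\sqrt{BD/(\lambda\zeta^2)}\}$. The three entries of the minimum in $\Phi$ come from the following choices:

- Theorem 1(a) with $\eta L=\alpha_0$.
- Theorem 1(a) with $\eta L=\min\{\alpha_0,(D/(\theta R\zeta)^2)^{1/3}\}$.
- Theorem 1(b) with $\eta L=\min\{\alpha_0,\,c/\tau,\,(BD/(\theta^2R\zeta^2))^{1/3}\}$.

*Lower bound.* Write $\mathcal E=\mathcal E(\eta)$. By Lemma C.1, $\mathcal E\gtrsim L\Delta$ unless $8/T\le\alpha\le1$, so assume this range. Lemmas C.1 and C.2 give
$$\mathcal E\gtrsim D/\alpha+\alpha\lambda\zeta^2/B\gtrsim D+\zeta\sqrt{\lambda D/B}.$$
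This settles $R=0$. For $R\ge1$, put
$$\Psi_1=\min\{\theta^2\zeta^2,(\theta R\zeta D)^{2/3}\},\qquad\Psi_2=(\theta\sqrt{R/B}\,\zeta D)^{2/3},\qquad\tau'=\min\{\tau,w/\Lambda\}.$$

We first show that $\mathcal E\gtrsim\min\{\Psi_1,\tau'D\}$. If $\alpha\tau<1$ or $\alpha w<C_1\Lambda$, then $D/\alpha\gtrsim\tau'D$. Otherwise Lemma C.3 applies, and $\gamma w\ge\min\{\theta w,\theta Rw/\tau\}\ge\tau$. Then either $\mathcal E\gtrsim\tau D$, or $\mathcal E\gtrsim D/\alpha+\gamma^2\zeta^2\gtrsim\Psi_1$.

Next we show that $\Psi_2\lesssim\mathcal E+\tau D$. If $\alpha R\le1$, then $\mathcal E\gtrsim D/\alpha+\alpha^2R\zeta^2/B\gtrsim\Psi_2$. If $\alpha R>1$, then $\mathcal E\gtrsim D/\alpha+\alpha\zeta^2/B\gtrsim\zeta\sqrt{D/B}$, and
$$\Psi_2=(\theta^2RD)^{1/3}\big(\zeta\sqrt{D/B}\big)^{2/3}\le\tau D+\zeta\sqrt{D/B}.$$

Together these give $\min\{\Psi_1,\tau D+\Psi_2\}\lesssim(\tau/\tau')\,\mathcal E$. Finally, $\tau/\tau'\le1+\Lambda\tau/w$. ∎

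### C.3 Proof of Corollary 1

For $R=0$, we have $\theta=0$ and $\lambda\asymp1$. For $R=N-1$, we have $\lambda=0$ and $w=T$. Then $\tau D\asymp\sqrt{N/T}\ge(N/T)^{2/3}$ and $\Lambda\tau/w=O(1)$. Theorem 2 gives the first two claims.

For $2\le k\le N/2$, we have $\lambda\asymp k^2/N^2$ and $\tau\lesssim N^2/k$. Thus
$$\Phi\lesssim\frac k{N\sqrt T}+\frac{N^{1/3}}{T^{2/3}}+\frac{N^2}{kT}.$$
Taking $k\asymp N^{4/3}T^{-1/6}$ makes every term $O(N^{1/3}T^{-2/3})$.

Conversely, every $R$ satisfies $\lambda\gtrsim1$ or $R\ge N/2$. Lemmas C.1 and C.2 therefore give $\mathcal E^*_R\gtrsim\min\{T^{-1/2},N^{1/3}T^{-2/3}\}=N^{1/3}T^{-2/3}$. ∎

### C.4 Proofs of the Intermediate Lemmas

*Proof of Lemma C.1.* Let every $f_i(x)=hx^2/2$, with $x_0^2=2\Delta/h$. Then $|F'(x_t)|^2=2h\Delta(1-\eta h)^{2t}$. For the first claim take $h=\min\{L,1/(2\eta T)\}$, so that this is at least $h\Delta/2$. For the second take $h=L$. ∎

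*Proof of Lemma C.2.* Let $f_i(y)=Ky^2/2+a_iy$ and $y_0=0$. The vector $a$ has $\lfloor N/2\rfloor$ entries equal to $\zeta$, as many equal to $-\zeta$, and any remaining entry zero. Then $y_t=-\eta\langle a,Y_t\rangle$, where $Y_0=0$ and $Y_{t+1}=(1-\alpha)Y_t+z_t$. The covariance formula before (3) gives
$$\mathrm{Err}\ge\alpha^2\zeta^2\bar Y^2,\qquad\bar Y^2:=\frac1T\sum_{t<T}\mathbb E\|Y_t\|^2 .$$

For $R\ge1$, let $n=\lceil\min\{R,1/\alpha\}/2\rceil$. Then $n\le(R+1)/2\le T/2$ and $nB\le N/2$. Any $n$ consecutive cohorts are disjoint, and the weights $\omega_s=(1-\alpha)^{n-1-s}$, $0\le s<n$, are at least $1/2$. Hence
$$\|Y_{t+n}-(1-\alpha)^nY_t\|^2=\frac{\sum_s\omega_s^2}B-\frac{(\sum_s\omega_s)^2}N\ge\frac n{8B}.$$
Averaging over $t<T-n$ gives $\bar Y^2\gtrsim\min\{R,1/\alpha\}/B$, which also holds trivially for $R=0$. This proves the lemma if $\alpha R\ge1$.

If $\alpha R<1$, take $n=\lceil1/\alpha\rceil\le T/2$. By (4),
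$$\rho\sum_{s=t}^{t+n-1}e_s=Y_{t+n}-Y_t+\alpha\sum_{s=t}^{t+n-1}Y_s-(v_{t+n}-v_t).$$
The left side has second moment $n\lambda/B$. Averaging over $t<T-n$ gives $\lambda/(\alpha B)\lesssim\bar Y^2+R/B\lesssim\bar Y^2$. ∎

*Proof of Lemma C.3.* The instance runs in episodes. In each one, the iterate records a set of recent clients and moves along an axis that names this set. Those clients then receive a common gradient in a further coordinate.

**Step 1: Parameters.** We choose absolute constants in this order: $C_0$ large, $c_1$ and $c_2$ small, $C_2$ large, $c_3$ small, and $C_1$ large.

Put $\varepsilon^2=c_1\Delta/(\eta T)\asymp D/\alpha$. If $\varepsilon>c_2\zeta$ or $\gamma\alpha w<1$, Lemma C.1 already proves the claim. So assume
$$\varepsilon\le c_2\zeta,\qquad\gamma\alpha w\ge1 .$$
We distinguish two cases.

- *Short memory, $w\le C_2R$.* Set $n=R$ and $J=\lceil n/40\rceil$. Here $\alpha R\ge C_1\Lambda/C_2\ge1$, so $\gamma=\theta$.
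- *Long memory, $w>C_2R$.* Here $\lambda<1/C_2$, so (1) gives $\theta>1/4$ and $R+1\le m\le4R$. Set $n=\lfloor w/\sqrt{C_2}\rfloor$ and $J=\lceil m/10\rceil$. Then $n/m\ge\sqrt{C_2}/5$ and $\lambda n/m\le1/\sqrt{C_2}$.

In both cases $w/C_2\le n\le T$, $J\le R+1$ and $J\le n/40+1$. Since $\alpha n\ge C_1\Lambda/C_2$ and $\log(B/\alpha^3)\le3\Lambda$, we also have
$$J+2+\frac2\alpha\log\frac B{\alpha^3}\le\frac n{20},\qquad\frac1\alpha\le\frac n4.\tag{7}$$
Define
$$d=\eta\varepsilon,\qquad r=nd,\qquad\delta=\frac{\alpha d}B,\qquad\varphi^2=c_3\min\Big\{\zeta^2,\frac{\alpha n\varepsilon^2}\gamma\Big\},\qquad M=\Big\lceil\frac T{4n}\Big\rceil .$$
Because $1/\gamma\le\alpha w\le C_2\alpha n$, we have $\varphi\le\alpha n\varepsilon=Kr$. Also $T/4\le Mn\le2T$ and $2n(M-1)+n\le T$.

**Step 2: The instance.** Fix a smooth even function $\beta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and is nonincreasing on $[0,\infty)$. Fix a smooth compactly supported $\psi$ with $\psi(z)=z$ on $[-1,1]$.

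Let $\Omega$ range over the subsets of $[N]$ of size $JB$. The variables are a clock $s\in\mathbb R$ and, for each episode $0\le j<M$:

- a record $u^j\in\mathbb R^N$;
- a pointer $p^j$, with one coordinate for each $\Omega$ and unit axes $\mathbf a_\Omega$;
- a response $y^j\in\mathbb R$.

All variables start at zero. With $\sigma_j=s/d-2nj$, define
$$\begin{aligned}
\mathrm{Rec}^j_i&=-Kd^2\,\psi(u^j_i/d)\sum_{a=0}^{J-1}\beta\big(2(\sigma_j-a)\big),\\
\mathrm{Dec}^j&=-K\delta^2\,\beta\big(2(\sigma_j-J)\big)\sum_\Omega\beta\Big(\frac{2\|u^j-\delta\mathbf 1_\Omega\|}\delta\Big)\psi\Big(\frac{p^j_\Omega}\delta\Big),\\
\mathrm{Cpl}^j_i&=\frac{\varphi^2}K\,\beta\Big(\frac{\sigma_j}n-\frac12\Big)\psi\Big(\frac{Ky^j}\varphi\Big)\sum_\Omega\Big(\mathbf 1_{\{i\in\Omega\}}-\frac{JB}N\Big)\beta\Big(\frac{4\|p^j-\frac r2\mathbf a_\Omega\|}r\Big).
\end{aligned}$$
Let $g(z)=(\min\{Kz,\varepsilon,K(r-z)\})_+$, and set
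$$f_i=-\int_0^s\min\{\varepsilon,(\varepsilon+K(Td-z))_+\}\,\mathrm dz+\sum_{j<M}\Big[\frac K2(y^j)^2-\int_0^{\|p^j\|}g(z)\,\mathrm dz+\mathrm{Rec}_i^j+\mathrm{Dec}^j+\mathrm{Cpl}_i^j\Big].$$

**Step 3: The assumptions hold.** The integral and quadratic terms are $K$-smooth and act on separate variables.

Within each family Rec, Dec and Cpl, the summands over $j$, $a$ and $\Omega$ live on disjoint open sets. Outside its set, each summand vanishes together with its derivatives. Each summand is a product of at most three rescaled fixed profiles, whose first two derivatives have dimension-free bounds. Its amplitude is at most $K$ times the square of its smallest length scale. That scale is $d$, $\delta$ and $\varphi/K$ for the three families, respectively.

Each family therefore has Hessian norm $O(K)$, and $f_i$ is $L$-smooth for a large absolute $C_0$. Only Rec and Cpl depend on $i$. Their gradients have norms $O(Kd)=O(\varepsilon)$ and $O(\varphi)$, so Assumption 2 holds.

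The Cpl terms average to zero over $i$. Hence
$$\partial F/\partial y^j=Ky^j.\tag{8}$$
Moreover, $F(0)=0$ and
$$-\inf F\le\varepsilon Td+\frac{\varepsilon^2}{2K}+M\varepsilon r+O(Kd^2)=O(\eta T\varepsilon^2).$$
This is at most $\Delta$ for small $c_1$, so Assumption 1 holds.

**Step 4: The trajectory.** Suppose inductively that the clock has advanced by exactly $d$ in every round so far. Fix an episode, drop the superscript $j$, and index rounds by its local time $t=\sigma_j$. Its variables remain zero until local time $0$.

In rounds $0,\dots,J-1$ the cohorts are disjoint, and each participant moves its own coordinate $u_i$ from $0$ to $\eta Kd/B=\delta$. So $u=\delta\mathbf 1_\Omega$ at time $J$, where from now on $\Omega=S_0\cup\dots\cup S_{J-1}$. In round $J$, Dec leaves $u$ fixed and moves $p$ to $\alpha\delta\,\mathbf a_\Omega$. After that, Rec and Dec are inactive.

The pointer stays on this axis, because the other bumps in Cpl do not meet it. Write $p_t=P_t\mathbf a_\Omega$, $\beta_t=\beta(4P_t/r-2)$ and $\xi_t=\langle\mathbf 1_\Omega,z_t\rangle$. For $J<t\le n$,
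$$Ky_{t+1}=(1-\alpha)Ky_t-\alpha\varphi\beta_t\xi_t,\tag{9}$$
$$P_{t+1}=P_t+\eta g(P_t)-\frac{4\eta\varphi}r\,y_t\,\xi_t\,\beta'(4P_t/r-2).\tag{10}$$
Since $|\xi_t|\le1$, (9) keeps $K|y_t|\le\varphi$. Thus $\psi$ is only evaluated where it is the identity, as these equations require.

We show by induction that $P_t$ is nondecreasing and
$$K|y_t|\le7\gamma\varphi.\tag{11}$$
Given (11), the last term of (10) has size $O(\eta\gamma\varphi^2/(\alpha n\varepsilon))=O(c_3d)\le d/10$. It is nonzero only if $r/4<P_t<3r/4$, where $\eta g(P_t)=d$ by (7). So $P_{t+1}\ge P_t$.

Conversely, suppose $P$ has been nondecreasing so far. We check (11) in three cases.

- In the short case, no client of $\Omega$ returns by time $n=R$. So $\xi_t=-JB/N$ and $|\xi_t|\le\theta=\gamma$, which gives (11).
- In the long case with $\alpha R>1$, we have $\gamma=\theta>1/4$, and $K|y_t|\le\varphi$ suffices.
- In the long case with $\alpha R\le1$, write $Ky_t=-\alpha\varphi\sum_{a<t}\omega_a\xi_a$ with $\omega_a=(1-\alpha)^{t-1-a}\beta_a$. The sequence $\beta_a$ is unimodal, so $\omega_a\in[0,1]$ has total variation at most $3$. By Lemma A.1, $\xi_a$ is the sum of a term of size at most $\sqrt\lambda$ and an increment of $\langle\mathbf 1_\Omega,v_a\rangle\in[0,\theta R]$. Summation by parts gives $K|y_t|\le\varphi(\sqrt\lambda+5\alpha\theta R)$. Here $\alpha\theta R=\gamma$, and $1\le\gamma\alpha w\le\gamma^2/(\theta\lambda)$ gives $\sqrt\lambda\le2\gamma$.

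This completes the induction.

Starting from $P_{J+1}=\alpha^2d/B$, the pointer grows by the factor $1+\alpha$ per round until it reaches $d/\alpha$. By (7), this happens by time $n/20$. It then advances by at least $0.9d$ per round until it reaches $3r/4$. It never advances by more than $1.1d$. Consequently $P_n\ge3r/4$, and
$$\beta_t=1\qquad\text{for all }t\in\mathcal I:=\mathbb Z\cap[0.5n,0.55n].$$
From time $n$ on, the pointer lies outside every bump and remains nondecreasing.

We can now close the induction on the clock. The clock gates in Rec and Dec have zero derivative at integer local times. The gate in Cpl has zero derivative at local times in $[0,n]$, and its pointer factor vanishes at all other times. Only the first integral moves the clock, and it moves it by exactly $d$.

**Step 5: The recorded clients stay together.** Let $W=|\mathcal I|\ge n/25$. In the short case, put $\chi_t=-1$. Then $\sum_{t\in\mathcal I}\chi_t\xi_t=WJB/N\ge W\gamma/40$.

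In the long case, put $\chi_t=\cos(2\pi t/m)$. We claim that
$$\mathbb E\sum_{t\in\mathcal I}\chi_t\xi_t\ge W/100.\tag{12}$$
Condition on the history before local time $J$. A client $i\in\Omega$ participated at some time $t_i\in[0,m/10]$ and has not been eligible since. Its later gaps between participations are independent copies of $R$ plus a geometric variable on $\{1,2,\dots\}$ with parameter $B/k$. They have mean $m$ and variance $\lambda m^2$.

Let $h=\lceil n/m\rceil$. By Kolmogorov's maximal inequality, with probability at least $1-400h\lambda\ge1-800/\sqrt{C_2}$, the $a$-th return lies within $m/20$ of $t_i+am$ for every $a\le h$. On this event, the client participates at least $W/m-2$ times in $\mathcal I$. Each of its participations in $\mathcal I$ then has $\chi_t\ge\cos(0.3\pi)>1/2$. On any event, it participates at most $W/(R+1)+1\le4W/m+1$ times in $\mathcal I$.

For large $C_2$, we conclude that $\mathbb E\sum_{t\in\mathcal I}\chi_t\mathbf 1_{\{i\in S_t\}}\ge W/(4m)$. Summing over the $JB$ clients of $\Omega$ and dividing by $B$ gives at least $W/40$. The constant part $-JB/N$ of $\xi_t$ contributes at most $|\sum_{\mathcal I}\chi_t|\le1/\sin(\pi/m)\le m/2\le W/100$ in absolute value. This proves (12).

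**Step 6: The gradient is large.** Multiply (9) by $\chi_t$, sum over $\mathcal I$, and sum by parts. Bounding the two boundary terms by (11) gives
$$\alpha\varphi\sum_{t\in\mathcal I}\chi_t\xi_t\le14\gamma\varphi+(\alpha+\varpi)\sum_{t\in\mathcal I}K|y_t|,$$
where $\varpi=0$ in the short case and $\varpi=2\pi/m$ in the long case.

The term $14\gamma\varphi$ is at most half the expectation of the left side. In the short case this holds because $\alpha W$ is large. In the long case it holds because $\gamma\le\alpha R$ and $W/R$ is large. In the long case we also have $\alpha/(\alpha+\varpi)\gtrsim\min\{1,\alpha m\}\ge\gamma$. So in both cases
$$\mathbb E\sum_{t\in\mathcal I}K|y_t|\gtrsim W\gamma\varphi .$$
The $M$ windows are disjoint and lie in $[0,T)$. By (8) and the Cauchy–Schwarz inequality,
$$\mathrm{Err}\gtrsim\frac{MW}T\,\gamma^2\varphi^2\gtrsim\min\{\gamma^2\zeta^2,\gamma\alpha n\varepsilon^2\}\asymp\min\{\gamma^2\zeta^2,\gamma wD\}.\qquad∎$$

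## Appendix D: Proof of Theorem 3

**(a)** The cohort can be generated by drawing a leader from $A_t$ with probability proportional to its weight and adding $B-1$ uniformly chosen others. Equivalently, draw a uniform $B$-subset and an independent leader. If the leader is outside the subset, swap it with a uniform member.

A swap occurs with conditional probability $(k-B)/k$. It changes $H(x)e_t$ by at most $2\zeta/B$. So, for $\mathcal F_t$-measurable $x$,
$$\|\mathbb E[\rho H(x)e_t\mid\mathcal F_t]\|\le2b_R\zeta,\qquad\mathbb E\big[\|\rho H(x)e_t\|^2\mid\mathcal F_t\big]\le\frac{4\lambda\zeta^2}B+\frac{8\lambda\zeta^2}{B^2}.$$
After subtracting conditional means, (5) holds with its first term replaced by $\zeta\sqrt{12\lambda/(\ell B)}+2b_R\zeta$. Lemmas A.1 and B.1 do not use uniform selection, so the rest of the proof of Theorem 1(a) is unchanged.

**(b)** Give each $n$-tuple of disjoint cohorts a probability proportional to $\prod_{j=0}^R\sum_{i\in S_j}p_i$. This law is exchangeable in the cohorts. The conditional law of the last cohort given the others is the selection rule. Its marginal on $R$ cohorts is therefore stationary. For $B=1$, this is the classical product form for FIFO paging [20].

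Expand the product by choosing one leader in each cohort. The set of $n$ leaders has probability proportional to the product of its weights. The remaining $n(B-1)$ places are filled uniformly from the other $N-n$ clients. Hence
$$\pi_R(i)=\frac1{nB}\Big[q_i(n)+(1-q_i(n))\frac{n(B-1)}{N-n}\Big].$$
Subtracting the average over $i$ gives the stated formula.

We use the following result of Yu [19] on rejective sampling: for fixed positive weights and $1\le n<N$, the vector $q(n+1)/(n+1)$ is majorized by $q(n)/n$. It implies that $\|q(n)/n-\mathbf 1/N\|_1$ is nonincreasing in $n$. The factor $(N-nB)/(N-n)$ is also nonincreasing, which proves monotonicity.

Since $0\le q_i(n)\le1$ and $\sum_iq_i(n)=n$, convexity gives $\|q(n)/n-\mathbf 1/N\|_1\le2(N-n)/N$. Equality is approached when $n$ weights equal one and the others tend to zero. So the supremum of $\|\pi_R-\mathbf 1/N\|_1$ is $2b_R$.

**(c)** Start the chain in the stationary law of (b), and let $\Omega=\{i:\pi_R(i)>1/N\}$. Take $I=1$ and
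$$f_i(y)=\frac L2y^2+\zeta\Big(\mathbf 1_{\{i\in\Omega\}}-\frac{|\Omega|}N\Big)y,\qquad y_0=0 .$$
For any fixed $0<\eta\le1/L$, we have $\mathbb E F'(y_t)\to-\frac\zeta2\|\pi_R-\mathbf 1/N\|_1$. Hence $\liminf_{T\to\infty}\mathrm{Err}\ge\frac{\zeta^2}4\|\pi_R-\mathbf 1/N\|_1^2$. By (b), suitable weights bring this arbitrarily close to $b_R^2\zeta^2$. All other terms in the bound of (a) vanish when $T\to\infty$ and then $\eta\to0$. ∎
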